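# Non-adaptive oracle calls for constrained forests and for network design with repeated edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The network design algorithm of Gabow, Goemans and Williamson (Mathematical Programming 82 (1998) 13–40) reads a proper requirement function through an oracle, choosing each call in the light of earlier answers. We determine what accuracy is possible when all calls are fixed in advance and computation is unrestricted.

For every connected graph with $n$ vertices and non-negative costs we construct a family of $n^{O(1/\varepsilon)}$ cuts. The values of any $\{0,1\}$ proper function on this family determine a feasible forest of cost at most $1+\varepsilon$ times optimal. If edges may be selected several times, the same holds for all proper functions with values at most $k$, using $(nk)^{O(1/\varepsilon)}$ cuts. The best guarantee we know of from earlier work, for calls fixed in advance, is $O(\log n)$.

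We also prove that the exponent is optimal up to a constant factor. Non-adaptive algorithms need $n^{\Omega(1/\varepsilon)}$ calls, even for generalized Steiner tree functions with at most two groups on unit-cost graphs of bounded degree.

## 1. Introduction

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices, $m$ edges and costs $c_e\ge0$. A function $f:2^V\to\mathbb N$ is *proper* if $f(\emptyset)=0$, $f(S)=f(V-S)$ for all $S$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. Its largest value $f_{\max}$ is attained on a singleton. We study the program

$$
\text{(IP*)}\qquad \min\sum_{e\in E}c_ex_e\quad\text{s.t.}\quad x(\delta(S))\ge f(S)\ \ (S\subseteq V),\qquad x\in\mathbb N^E,
$$

where $\delta(S)$ is the set of edges leaving $S$. Its optimum is denoted $\mathrm{OPT}(f)$. The program (IP) of Gabow, Goemans and Williamson [8] has the further constraints $x_e\le1$. For $f_{\max}=1$ the two programs are equivalent. They then describe the constrained forest problems of [10], which include generalized Steiner trees, $T$-joins and point-to-point connection.

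Since $f$ has exponentially many values, algorithms access it through an oracle. The algorithm of [8] makes $O(f_{\max}n^2)$ calls, and the sets it asks about depend on the edges chosen so far. We ask whether this dependence can be removed. An algorithm is *non-adaptive* if it chooses all its calls before receiving any answer.

Table 1 summarizes earlier work. The primal–dual algorithms [8,10] are adaptive, as are Jain's algorithm [12] and its multiplicative-weights version [7]. Coupette et al. [5] group the calls into few batches. The closest non-adaptive result follows from tree embeddings [2,6]: choose a random tree, evaluate $f$ on its cuts, and route each tree edge in $G$ as often as its cut requires.

**Table 1.** Guarantees and oracle calls

| Problem | Guarantee | Oracle calls | References |
|---|---|---|---|
| $f_{\max}=1$ | $2$ | $O(n)$, adaptive | [10] |
| (IP), $f_{\max}\ge2$ | $2f_{\max}-1$ | $O(f_{\max}n^2)$, adaptive | [8] |
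| (IP), (IP\*) | $2$ | polynomial, adaptive | [12] |
| $f_{\max}=1$, polynomially bounded integer costs | $2+\varepsilon$ | $O(\varepsilon^{-1}\log n)$ batches | [5] |
| (IP\*) | $O(\log n)$, expected | $O(n)$, non-adaptive | [2,6] |

Our main theorem says that one family of cuts captures almost all of the optimum, for all proper functions at once.

**Theorem 1.1.** *Given $G$, $c$, an integer $k\ge1$ and $0<\varepsilon\le1$, there is a family $\mathcal Q$ of $(nk)^{O(1/\varepsilon)}$ subsets of $V$, including all singletons, with the following property. If $f$ and $g$ are proper, $f_{\max}\le k$, and $g(Q)\le f(Q)$ for all $Q\in\mathcal Q$, then*
$$\mathrm{OPT}(g)\le(1+\varepsilon)\,\mathrm{OPT}(f).$$

**Corollary 1.2.** *(a) For $f_{\max}\le k$, a deterministic non-adaptive algorithm with unrestricted computation finds a solution of (IP\*) of cost at most $(1+\varepsilon)\mathrm{OPT}(f)$ using $(nk)^{O(1/\varepsilon)}$ calls.*

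*(b) For $f_{\max}=1$, keeping only the $n^{O(1/\varepsilon)}$ cut constraints indexed by $\mathcal Q$ lowers the optimum of (IP) by a factor of at most $1+\varepsilon$.*

The algorithms in Table 1 run in polynomial time. Part (a) concerns only the information in the answers. A polynomial-time version for all $\varepsilon$ would imply P = NP [4]. The number of calls has the right form.

**Theorem 1.3.** *There are a constant $\gamma>0$ and an infinite family of unit-cost graphs of bounded degree such that the following holds for each fixed $0<\varepsilon\le1$ and all large graphs of the family. Suppose a randomized non-adaptive algorithm returns, for every $\{0,1\}$ proper $f$, a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}(f)$ with probability at least $2/3$. Then it makes at least $n^{\gamma/\varepsilon}$ calls in the worst case.*

We briefly sketch the proof of Theorem 1.1 for $k=1$. Let $F$ be an optimal forest for $f$. Then $f$ vanishes on every set that no edge of $F$ leaves, and so does $g$ if the set lies in $\mathcal Q$. To each such set $S$ we assign a weight, which measures how much of $F$ lies close to its boundary. We show that sets of weight $O(\varepsilon^{-1}\log n)$ can be assembled from members of $\mathcal Q$ in a way that forces $g(S)=0$. A duality argument shows that all heavier sets can be covered at an extra cost of $\varepsilon c(F)$.

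The difficulty is that the zero sets of a proper function are closed under disjoint unions and nested differences, but not under intersections. Every intersection we use must therefore belong to $\mathcal Q$, although $\mathcal Q$ is chosen without knowledge of $F$.

Two ingredients are borrowed. The telescoping sum of volume ratios comes from the analysis of random partitions [3,6]. Covering a set by balls whose radii are proportional to their distance from its boundary goes back to Whitney [13].

Section 2 gives the algorithm and states the key property of $\mathcal Q$. Section 3 derives Theorem 1.1 from this property, and Section 4 constructs the family. Section 5 proves the lower bound.

## 2. The main algorithm

The algorithm has three steps.

1. Evaluate $f$ on every member of $\mathcal Q$.
2. Let $\hat f$ be the pointwise maximum of all proper functions that agree with the answers.
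3. Output an optimal solution of (IP\*) for $\hat f$.

**Proof of Corollary 1.2.** The singletons belong to $\mathcal Q$, so $\hat f\le k$. A maximum of proper functions is proper. Since $\hat f\ge f$, the output is feasible. Since $\hat f=f$ on $\mathcal Q$, Theorem 1.1 gives (a).

For (b), let the edge set $F$ satisfy the retained constraints. Set $f_F(S)=1$ if an edge of $F$ leaves $S$, and $f_F(S)=0$ otherwise. Then $f_F$ is proper and $f\le f_F$ on $\mathcal Q$. Hence $\mathrm{OPT}(f)\le(1+\varepsilon)\mathrm{OPT}(f_F)\le(1+\varepsilon)c(F)$. □

We first build $\mathcal Q$ for a connected graph $H$ with $N\ge2$ vertices and unit costs. Let $d$ be its distance function and let $B(v,r)=\{u:d(u,v)\le r\}$. Logarithms have base 2, and all constants hidden by $O(\cdot)$ are absolute. Put $W=2^{12}$ and $M=2^{15}$.

A *scale* is an integral power of 2 between $1/W$ and $2N$. For a vertex $v$ and a scale $t$ define

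$$\beta(v,t)=1+\log\frac{|B(v,4Mt)|}{|B(v,t/4)|}.$$

There are $O(\log N)$ scales and the logarithms telescope, so

$$\sum_t\beta(v,t)=O(\log N).\tag{1}$$

Let $S\ne V(H)$. The *depth* of $v\in S$ is $D_S(v)=d(v,V(H)-S)$. Put

$$\omega_S(v)=\sum_{t\,\ge\, D_S(v)/(4W)}\frac{\beta(v,t)}{t},$$

where the sum is over scales.

Given an edge set $F$, its *terminals* are the endpoints of its edges, and $T$ denotes the set of terminals. A vertex set is *$F$-free* if no edge of $F$ leaves it. The *weight* of an $F$-free set $S$ is

$$w_F(S)=\sum_{v\in S\cap T}\omega_S(v).$$

A set is *generated* by a family if it can be obtained from $\emptyset$ and members of the family by disjoint unions and by differences $A-B$ with $B\subseteq A$.

**Observation 2.1.** *If $g$ is proper and $g<p$ on a family, where $p\ge1$, then $g<p$ on every set the family generates.*

**Proof.** Disjoint unions are covered by the definition of a proper function. For $B\subseteq A$, the complement of $A-B$ is the disjoint union of $B$ and the complement of $A$. □

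The following is the key property. It is proved in Section 4.

**Theorem 2.2.** *For every $L\ge\log N$ there is a family $\mathcal Q_H$ of $2^{O(L)}$ vertex sets, including all singletons, such that for every edge set $F$, each $F$-free set $S\neq V(H)$ with $w_F(S)\le L$ is generated by the $F$-free members of $\mathcal Q_H$.*

## 3. Proof of the performance guarantee

We use three published facts.

- **(A)** [8, Lemma 5.2] If $f$ is proper and $S$ is a non-empty proper subset of the vertices, then $f(S)\le\max_e f(S_e)$. Here $e$ ranges over the edges of a Gomory–Hu tree that leave $S$, and $S_e$ is a shore of the tree cut at $e$.
- **(B)** [1,10] Given disjoint groups of vertices and non-negative edge costs, some forest connects each group at a cost at most twice that of any fractional solution of the cut relaxation.
- **(C)** [9,12] If $g$ is proper and $x\ge0$ is integral, then $r(S)=g(S)-x(\delta(S))$ is *weakly supermodular*:
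$$r(A)+r(B)\le\max\{r(A\cap B)+r(A\cup B),\ r(A-B)+r(B-A)\}.$$
For such $r$, the system $z(\delta(S))\ge r(S)$, $z\ge0$, has an integral solution of cost at most twice the fractional optimum.

### 3.1. Unit costs

Let $f$ and $g$ be proper functions on $H$ with $g\le f$ on $\mathcal Q_H$. Let $x$ be an integral solution for $f$, and write $|x|$ for its cost.

**Lemma 3.1.** *If $x(\delta(S))<g(S)$, then*
$$g(S)\le\frac4L\sum_{v\in S}x(\delta(v))\,\omega_S(v).$$

**Proof.** Let $p=g(S)$ and view $x$ as a multigraph. Being joined by $p$ edge-disjoint paths is an equivalence relation, whose classes we call $p$-classes. Suppose $Q$ is a union of $p$-classes. Every edge of a Gomory–Hu tree of $x$ that leaves $Q$ has value less than $p$. By (A) and the feasibility of $x$, we get $f(Q)<p$.

The set $S$ is itself a union of $p$-classes. Take $p$ edge-disjoint paths between two vertices of one class. A path that visits the other side of $\delta(S)$ uses at least two edges of the cut, so more than $p/2$ of the paths stay on their own side.

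Consequently $(2/p)x$, restricted to $H[S]$, fractionally connects every $p$-class inside $S$. Apply (B) in $H[S]$, giving the edge $uv$ the cost $\omega_S(u)+\omega_S(v)$. Let $F$ be the resulting forest together with all edges of $H$ that have both ends outside $S$. Then $S$ is $F$-free and

$$w_F(S)\le\frac4p\sum_{v\in S}x(\delta(v))\,\omega_S(v).$$

The set $F$ connects every $p$-class, so every $F$-free set is a union of $p$-classes. Hence $g(Q)\le f(Q)<p$ for each $F$-free $Q\in\mathcal Q_H$. If $w_F(S)\le L$, then Theorem 2.2 and Observation 2.1 give $g(S)<p$, a contradiction. Thus $w_F(S)>L$, which proves the lemma. □

**Lemma 3.2.** *There is an integral solution for $g$ of cost at most $\bigl(1+O(L^{-1}\log N)\bigr)|x|$.*

**Proof.** Let $r(S)=g(S)-x(\delta(S))$. By (C) it suffices to bound the optimum of the dual program

$$\max\sum_S r(S)\,y_S\quad\text{s.t.}\quad\sum_{S:\,e\in\delta(S)}y_S\le1\ \ (e\in E(H)),\qquad y\ge0,$$

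where $S$ ranges over non-empty proper subsets.

Choose an optimal $y$ that minimizes $\sum_S y_S|S|(N-|S|)$. Suppose two sets $A,B$ in its support divide the vertices into four non-empty parts. By (C) we can shift a little weight from $A,B$ either to $A\cap B,A\cup B$ or to $A-B,B-A$, keeping $y$ feasible and optimal. The minimized sum then decreases, which is impossible.

Now replace each set that contains a fixed vertex by its complement, and discard the sets with $r(S)\le0$. The support becomes laminar, and Lemma 3.1 applies to each of its members.

Fix a vertex $v$ and a scale $t$. The sets $S\ni v$ of the support with $D_S(v)\le4Wt$ form a chain. The largest of them misses a vertex $u$ with $d(u,v)\le4Wt$. A shortest path from $v$ to $u$ leaves every set of the chain, so their dual values sum to at most $4Wt$. By (1),

$$\sum_{S\ni v}y_S\,\omega_S(v)\le4W\sum_t\beta(v,t)=O(\log N).$$

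Lemma 3.1 now gives

$$\sum_S r(S)y_S\le\sum_S g(S)y_S\le\frac4L\sum_vx(\delta(v))\sum_{S\ni v}y_S\,\omega_S(v)=O\!\left(\frac{\log N}{L}\right)|x|.\qquad\square$$

### 3.2. Arbitrary costs

**Proof of Theorem 1.1.** If $\varepsilon<1/n$, take all subsets of $V$. Otherwise put into $\mathcal Q$ the singletons and the components of the subgraph of zero-cost edges.

Next, for each positive edge cost $c_0$, let $\eta=\varepsilon c_0/(3km)$. Form $H$ by replacing each edge $e$ by a path of

$$\lfloor\min\{c_e,\,3kmc_0\}/\eta\rfloor+1$$

unit edges. Then $N=(nk)^{O(1)}$. Choose $L=\Theta(\varepsilon^{-1}\log N)$ so that the factor in Lemma 3.2 is at most $1+\varepsilon/3$. Add to $\mathcal Q$ the sets $Q\cap V$ for $Q\in\mathcal Q_H$. In total $|\mathcal Q|=(nk)^{O(1/\varepsilon)}$.

Let $f$ and $g$ be as in the theorem. The singletons give $g_{\max}\le k$. Put $Z=\mathrm{OPT}(f)$.

If $Z=0$, then $f$ vanishes on the zero-cost components, and hence so does $g$. Taking $k$ copies of each zero-cost edge is then feasible for $g$.

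If $Z>0$, take an optimal $x$ for $f$ with all $x_e\le k$. Let $c_0$ be the largest cost in its support, so that $c_0\le Z\le kmc_0$. On the corresponding graph $H$, the functions $f(S\cap V)$ and $g(S\cap V)$ are proper. The vector $x$ gives a solution for the first with at most $Z/\eta+km\le(1+\varepsilon/3)Z/\eta$ edges. Lemma 3.2 gives a solution for the second with at most

$$(1+\varepsilon/3)^2Z/\eta\le(1+\varepsilon)Z/\eta$$

edges. Give each $e\in E$ the smallest multiplicity that this solution has on the path of $e$. The result is feasible for $g$, because a cut of $G$ extends to a cut of $H$ that meets each crossing path only in an edge of smallest multiplicity, and meets no other path.

No edge with $c_e>3kmc_0$ is used, since $(1+\varepsilon)Z\le2kmc_0$. So the cost is at most $(1+\varepsilon)Z$. □

## 4. Construction of the family

This section proves Theorem 2.2. Section 4.1 gives short names to balls. Section 4.2 covers the dense part of a set of small weight by unions of named balls. Section 4.3 partitions the terminals into cells that can be isolated by intersections of named balls. Section 4.4 combines the two.

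### 4.1. Names for balls

For each scale $t$, scan the vertices in order of non-increasing $|B(v,t/2)|$. Keep a vertex if it is at distance more than $t$ from all vertices kept before it. If $a$ is kept, the pair $(a,t)$ is a *node*.

For every vertex $v$ we can then fix a node $\nu(v,t)=(a,t)$ with $d(a,v)\le t$ and $|B(a,t/2)|\ge|B(v,t/2)|$. The *price* of a node is

$$\kappa(a,t)=1+\log\frac{|B(a,3Mt)|}{|B(a,t/2)|}\ \in\ [1,\,1+\log N].$$

Two nodes $(a,t)$ and $(a',t')$ are *adjacent* if $1/M\le t/t'\le M$ and $d(a,a')\le M\min\{t,t'\}$. None of these definitions depends on $F$.

**Lemma 4.1.**

*(a) If $d(u,v)\le t/4$, then $\kappa(\nu(v,t))\le\beta(u,t)$.*

*(b) For each vertex $v$ and scale $t$, the sum of $2^{-\kappa(a,t)}$ over the nodes $(a,t)$ with $d(a,v)\le Mt$ is at most 1.*

*(c) For $K\ge\log N$, there are $2^{O(K)}$ connected sets of nodes of total price at most $K$.*

**Proof.** (a) Let $\nu(v,t)=(a,t)$. Then $B(a,3Mt)\subseteq B(u,4Mt)$ and $|B(a,t/2)|\ge|B(v,t/2)|\ge|B(u,t/4)|$.

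(b) The balls $B(a,t/2)$ are disjoint subsets of $B(v,2Mt)$, and $B(v,2Mt)\subseteq B(a,3Mt)$.

(c) By (b), the sum of $2^{-\kappa}$ over the neighbors of a node is at most $2\log M+1=31$. A connected set of $j$ nodes is the image of one of at most $4^j$ rooted ordered trees. So the sum of $2^{-\text{total price}}$ over all such sets is at most $O(N\log N)\cdot124^j$. A set of total price at most $K$ has $j\le K$ nodes and contributes at least $2^{-K}$ to this sum. □

Now let $F$ be given. A terminal $v$ is *sparse at scale $t$* if $B(v,64t)$ contains fewer than $t$ terminals, and *dense at scale $t$* otherwise. Sparseness forces $t\ge2$, and every terminal is sparse at the largest scale.

The *radii* of a node $(a,t)$ with $t\ge1$ are the $4t$ integers $3t,\dots,7t-1$. A radius $r$ is *clear* if no terminal is at distance exactly $r$ from $a$.

**Observation 4.2.** *Let $v$ be sparse at scale $t$ and let $\nu(v,t)=(a,t)$. For every radius $r$ we have $B(v,2t)\subseteq B(a,r)\subseteq B(v,8t)$. Fewer than $t$ radii are not clear. If $r$ is clear, then $B(a,r)$ is $F$-free.*

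**Proof.** The inclusions follow from $d(a,v)\le t$, and the count follows from sparseness. An edge of $F$ that leaves $B(a,r)$ has an end at distance exactly $r$ from $a$. □

### 4.2. Covering the dense part

Let $S\ne V(H)$ be $F$-free, and write $D$ for $D_S$. For $v\in S$, let $\tau(v)$ be the scale with

$$D(v)/(2W)<\tau(v)\le D(v)/W.$$

A terminal $v\in S$ is *heavy* if it is dense at scale $\tau(v)$.

**Lemma 4.3.** *There is a family $\mathcal P$ of $2^{O(L)}$ sets, depending only on $H$ and $L$, with the following property. Whenever $S$ is $F$-free and $w_F(S)\le L$, some pairwise disjoint $F$-free members of $\mathcal P$ lie inside $S$ and together contain all heavy terminals of $S$.*

**Proof.** We first construct the sets for given $F$ and $S$, and then count the possible outcomes. We may assume that there is a heavy terminal.

*Step 1: main balls.* For heavy $z$ put $t_z=256\,\tau(z)$, so that $t_z\le D(z)/16$. For each scale $t$, choose a maximal set of heavy terminals with $t_z=t$ and pairwise distances greater than $t$. Let $Y$ be the union of these sets, and write $\nu(z,t_z)=(a_z,t_z)$ for $z\in Y$.

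For $z\in Y$, the ball $B(z,t_z/4)=B(z,64\tau(z))$ contains at least $t_z/256$ terminals. Each such terminal $u$ lies in $S$ and has $D(u)\le4Wt_z$. These balls are disjoint within one scale. By Lemma 4.1(a),

$$\sum_{z\in Y}\kappa(a_z,t_z)\le\sum_{z\in Y}\ \sum_{u\in T\cap B(z,t_z/4)}\frac{256\,\beta(u,t_z)}{t_z}\le256\,w_F(S).\tag{2}$$

Let $h(v)=\min_{z\in Y}d(v,a_z)/t_z$. Choose $\theta$ uniformly from $[2,3]$ and let

$$U=\{v:h(v)\le\theta\}=\bigcup_{z\in Y}B(a_z,\theta t_z).$$

We call these the *main balls*. The main ball of $z$ lies in $B(z,D(z)/4)\subseteq S$. By the maximality in the choice of $Y$, the set $U$ contains all heavy terminals.

*Step 2: patches.* A terminal $v\notin U$ is *cut off* if an edge of $F$ joins it to $U$. Such a terminal lies in $S$ and is not heavy, so it is sparse at scale $\tau(v)$.

We claim that a terminal $v\in S$ is cut off with probability at most $1/\tau(v)$. Let $u$ be an $F$-neighbor of $v$ with smallest $h(u)$. Then $v$ is cut off exactly when $h(u)\le\theta<h(v)$, so assume $h(u)\le3$. Let $z$ attain the minimum in $h(u)$. Then $h(v)\le h(u)+1/t_z$, so the probability is at most $1/t_z$. Also $D(v)\le2D(u)\le\frac52D(z)$, which gives $\tau(v)<5\tau(z)\le t_z$. This proves the claim.

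By the claim and Lemma 4.1(a), the nodes $\nu(v,\tau(v))$ of the cut-off terminals have expected total price at most $w_F(S)$. Fix a value of $\theta$ for which this bound holds. For each of these nodes add one ball with a clear radius, and call it a *patch*. By (2), all nodes used so far have total price at most $257L$.

The patches are $F$-free and contain all cut-off terminals. Hence the union of the main balls and the patches is $F$-free.

*Step 3: clusters.* Join two of these balls if they intersect or if an edge of $H$ runs between them. A *cluster* is the union of the balls in one connected component of this relation. Distinct clusters are disjoint and no edge joins them, so each cluster is $F$-free.

Each ball was created for a terminal $z$, lies in $B(z,D(z)/4)\subseteq S$, and has a scale $t$ with $D(z)/(2W)<t\le D(z)/16$. So every vertex $u$ of the ball satisfies

$$\frac{2D(u)}{5W}\le t\le\frac{D(u)}{12}.$$

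The depths of adjacent vertices of $S$ differ by a factor of at most 2. Thus the scales $t,t'$ of two joined balls differ by a factor of at most $W/2$. Since all scales are at least $1/W$, the distance between their centers is at most $7t+7t'+1\le M\min\{t,t'\}$. The nodes of a cluster therefore form a connected set.

*Step 4: counting.* We must restrict the radii of the patches. For each set $C$ of nodes of scale at least 1, fix a list of $N2^{|C|}$ assignments of radii to $C$ with the following property: for every $T$ under which each node of $C$ has at least half its radii clear, some listed assignment uses only clear radii. Such lists exist, because a random list fails for a given $T$ with probability at most $e^{-N}$, and there are $2^N$ sets $T$.

Changing radii can change the clusters, so we fix the grouping first. Form the components of Step 3 with every patch of scale $t$ temporarily given its largest radius $7t-1$. The estimates of Step 3 still apply, so the nodes of each component form a connected set. Then, in each component, shrink the patches to clear radii taken from the list for its set of patch nodes. This is possible by Observation 4.2. The resulting unions are still disjoint, no edge joins two of them, and their union is $F$-free by Step 2. So each of them is $F$-free.

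Each of these sets is determined by:

- a connected set of nodes of total price at most $257L$;
- the role of each node (main ball, patch, or both);
- an entry of one list;
- the integer $\lfloor\theta t^*\rfloor$, where $t^*$ is the largest scale, which determines $\lfloor\theta t\rfloor$ for every scale $t$.

Let $\mathcal P$ consist of all sets with such a description. A description has at most $257L$ nodes, so Lemma 4.1(c) gives $|\mathcal P|=2^{O(L)}$. □

### 4.3. Cells

For a terminal $v$, let $\sigma(v)$ be the smallest scale at which $v$ is sparse.

**Lemma 4.4.** *There is a family $\mathcal I$ of $N^{O(1)}$ sets, depending only on $H$, such that for every $F$ the terminals can be partitioned into cells with two properties.*

*(a) If $u$ and $v$ lie in one cell, then $d(u,v)\le14\,\sigma(v)$.*

*(b) If $X$ is a cell and $P$ is $F$-free, then $P\cap X$ is generated by the non-terminal singletons and the $F$-free sets of the form $P\cap I$ with $I\in\mathcal I$.*

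**Proof.** *Step 1: centers.* For each scale $t$, choose a maximal set $Z_t$ of terminals with $\sigma=t$ and pairwise distances greater than $2t$. Order the elements of $\bigcup_tZ_t$ by non-decreasing scale. For $z\in Z_t$ we now write $t_z=t$, $\nu(z,t)=(a_z,t)$ and $\kappa_z=\kappa(a_z,t)$. Distinct elements have distinct nodes.

An element $z'\in Z_s$ is dense at scale $s/256$, so $B(z',s/4)$ contains at least $s/256$ terminals. These balls are disjoint within one scale. If $z\in Z_t$, $s\le t$ and $d(z,z')\le32t$, then $B(z',s/4)$ lies in $B(z,64t)$, which contains fewer than $t$ terminals. Therefore, for $z\in Z_t$ and each $s\le t$,

$$s\cdot|\{z'\in Z_s:d(z,z')\le32t\}|\le256\,t.\tag{3}$$

The same count, together with Lemma 4.1(a) and (1), gives

$$\sum_{z':\ t_{z'}\le t,\ d(z,z')\le32t}t_{z'}\kappa_{z'}\le256\sum_{u\in T\cap B(z,64t)}\ \sum_s\beta(u,s)=O(t\log N).\tag{4}$$

*Step 2: radii.* We process the elements in order and choose for each $z$ a ball $B_z=B(a_z,r_z)$. Say that $z$ *cuts* an earlier element $z'$ if $B_z\cap B_{z'}$ is neither empty nor all of $B_{z'}$. This implies $d(z,z')\le16t_z$. Since $B_{z'}$ has diameter less than $14t_{z'}$, at most $14t_{z'}$ choices of $r_z$ make $z$ cut $z'$.

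The *load* of $z'$ is the sum of $\kappa_z$ over the elements $z$ processed so far that cut it. Let $\Lambda=C_0\log N$ for a sufficiently large constant $C_0$. A radius for $z\in Z_t$ is *admissible* if

1. it is clear;
2. the elements $z'$ that it cuts satisfy $\sum t_{z'}\le2^{13}t$;
3. it cuts no element whose current load is at least $\Lambda$.

We claim that each condition excludes at most $t$ of the $4t$ radii. For condition 1 this is Observation 4.2.

For condition 2, add up $\sum t_{z'}$ over all radii. By (3), the total is at most

$$\sum_{s\le t}14s\cdot256t\le2^{13}t^2.$$

So at most $t$ radii violate the condition.

For condition 3, consider the earlier elements $z'$ within distance $16t$ of $z$. An element $z''$ that has already cut one of them is within distance $32t$ of $z$, and it satisfied condition 2. By (4),

$$\sum_{z'}t_{z'}\,\mathrm{load}(z')\le2^{13}\sum_{z''}t_{z''}\kappa_{z''}=O(t\log N).$$

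The constant here does not depend on $C_0$. So condition 3 excludes at most $14\cdot O(t\log N)/\Lambda\le t$ radii, and the claim is proved.

Thus at least a quarter of the radii are admissible at each step. If we always choose an admissible radius, every final load is at most $\Lambda+1+\log N$.

*Step 3: the family $\mathcal I$.* A *table* gives each node of scale at least 1 an infinite sequence of its radii. Let $r_z$ be the first admissible entry in the sequence of the node of $z$, and let $i_z$ be its position.

Choose the entries independently and uniformly. Given the earlier choices, $i_z$ is dominated by a geometric variable with success probability $1/4$. So the conditional expectation of $(8/7)^{i_z}$ is at most 2.

For a vertex $v$, let $Z(v)=\{z:d(z,v)\le8t_z\}$. This set does not depend on the table. By (3) it has at most 256 elements of each scale. Markov's inequality and a union bound show that, with probability at least $1/2$,

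$$\sum_{z\in Z(v)}i_z=O(\log N)\quad\text{for all }v.\tag{5}$$

The construction depends on $F$ only through $T$. Hence there are $N+1$ tables such that, for each of the $2^N$ sets $T$, one of them satisfies (5). Fix these tables. For a given $F$ we use one that satisfies (5).

A *named ball* of a table is given by a node $(a,t)$ and a position $i\ge1$. It has center $a$, its radius is the $i$th entry for that node, and its *length* is $\kappa(a,t)+i$. Let $\mathcal I$ consist of all non-empty intersections of named balls from one table whose total length is at most $C_1\log N$, for a sufficiently large constant $C_1$.

To count these, fix a table and a vertex $v$ of the intersection. By Lemma 4.1(b), the sum of $2^{-\text{length}}$ over the named balls containing $v$ is $O(\log N)$. The sum of $2^{-\text{total length}}$ over all finite sets of such balls is therefore at most $e^{O(\log N)}$. Each set that we count contributes at least $N^{-C_1}$. Hence $|\mathcal I|=N^{O(1)}$.

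Now consider a non-empty set

$$I=B_z\cap\bigcap_{z''\in J}B_{z''},\tag{6}$$

where all elements of $J$ come after $z$. We may drop from $J$ the elements whose balls contain $B_z$. The remaining ones cut $z$, so their prices sum to at most the load of $z$. They and $z$ lie in $Z(v)$ for any $v\in I$, so (5) bounds the sum of their positions. Thus $I\in\mathcal I$. It is $F$-free, being an intersection of $F$-free sets.

*Step 4: the cells.* Assign each terminal to the first ball $B_z$ that contains it, and let the cell $X_z$ be the set of terminals assigned to $B_z$. By maximality of $Z_t$ and Observation 4.2, the balls of scale $t$ contain all terminals with $\sigma=t$. So every terminal is assigned, and each $v\in X_z$ has $\sigma(v)\ge t_z$. This proves (a).

For (b) we show, by induction along the order, that $P\cap I\cap X_z$ is generated for every $z$ and every $I$ of the form (6). The case $J=\emptyset$ is (b).

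We may assume $I\ne\emptyset$, so that $P\cap I$ is one of the generators. It is the disjoint union of

- some non-terminal singletons;
- the sets $P\cap I\cap X_{z'}$ for $z'$ before $z$;
- the set $P\cap I\cap X_z$.

We have $P\cap I\cap X_{z'}=P\cap(I\cap B_{z'})\cap X_{z'}$, and $I\cap B_{z'}$ has the form (6) for $z'$. So the sets of the second kind are generated by induction. Subtracting the sets of the first two kinds from $P\cap I$ leaves $P\cap I\cap X_z$. □

### 4.4. Assembling a set

**Proof of Theorem 2.2.** Let $\mathcal Q_H$ consist of the singletons and the sets $P\cap I$ with $P\in\mathcal P\cup\{V(H)\}$ and $I\in\mathcal I$. Its size is $2^{O(L)}$.

Let $S$ be $F$-free with $w_F(S)\le L$. Non-terminal singletons are $F$-free, so it suffices to generate $S\cap X$ for every cell $X$. If $X\subseteq S$, apply Lemma 4.4(b) with $P=V(H)$.

Otherwise $X$ has a vertex outside $S$. By Lemma 4.4(a), each $v\in S\cap X$ has $D_S(v)\le14\sigma(v)$. Hence $\tau(v)<\sigma(v)$, and $v$ is heavy. Let $P_1,\dots,P_j$ be the sets given by Lemma 4.3. Then $S\cap X$ is the disjoint union of the sets $P_i\cap X$, and each of these is generated by Lemma 4.4(b). □

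## 5. The lower bound

We use two standard facts about expanders; see [11], in particular Theorem 3.6 there. First, for some constant $\Delta$ there are infinitely many $\Delta$-regular graphs whose non-trivial normalized eigenvalues have absolute value at most $1/4$. Second, in such a graph a random walk of $\ell$ steps from a uniform vertex stays inside a given set of at most $n/2$ vertices with probability at most $(3/4)^\ell$.

**Proof of Theorem 1.3.** Take such a graph, with unit costs. Put

$$b=\left\lfloor\tfrac12\log_\Delta n\right\rfloor,\qquad \ell=\lceil b/(2\varepsilon)\rceil-1.$$

Let $A$ and $B$ be the vertex sets of two independent random walks of $\ell$ steps. Each vertex of each walk is uniformly distributed, so

$$\Pr[d(A,B)<b]\le(\ell+1)^2\Delta^b/n=o(1).$$

Say that $S$ *splits* a set if it contains some but not all of it. Let $f_1(S)=1$ if $S$ splits $A$ or splits $B$. Let $f_2(S)=1$ if $S$ splits $A\cup B$. Both functions are 0 otherwise, and both are proper.

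Suppose $d(A,B)\ge b$, and let $s=|A|+|B|-2\le2\ell$. The sets $A$ and $B$ induce connected subgraphs, so $\mathrm{OPT}(f_1)\le s$. A solution for $f_2$ has a component that contains $A\cup B$ and at least $b-1$ further vertices. It therefore costs at least $s+b>(1+\varepsilon)s$. So no output is acceptable for both functions.

Run the algorithm on $f_1$ and on $f_2$ with the same random bits. With probability at least $1/3-o(1)$, both runs succeed and $d(A,B)\ge b$. In that event some call receives different answers in the two runs.

Now $f_1(S)\ne f_2(S)$ only if $S$ contains one of $A,B$ and is disjoint from the other. One of the walks then stays in the smaller of $S$ and $V-S$. The calls are independent of the walks, so each call has this property with probability at most $2(3/4)^\ell$. If there are at most $q$ calls, then

$$2q(3/4)^\ell\ge1/3-o(1).$$

For large $n$ this gives $q\ge(4/3)^\ell/7\ge n^{\gamma/\varepsilon}$, where $\gamma>0$ depends only on $\Delta$. □

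These instances are hard only because the calls are fixed in advance. When $d(A,B)\ge2$, the $n$ singletons reveal $A\cup B$, whose induced components are $A$ and $B$. One further call, on $A$, then identifies the function.

## 6. Concluding remarks

For survivable network design with repeated edges, the answers can be turned into an explicit instance. Suppose $f(S)=\max_{u\in S,\,v\notin S}r_{uv}$ for unknown requirements $r$. Let $\hat r_{uv}$ be the least value $f(Q)$ over the sets $Q\in\mathcal Q$ that separate $u$ from $v$. Then $\hat r\ge r$, and the proper function defined by $\hat r$ is at most $f$ on $\mathcal Q$. By Theorem 1.1, any $\alpha$-approximation algorithm applied to $\hat r$ has guarantee $\alpha(1+\varepsilon)$ for $r$.

Two questions remain open. First, Theorem 1.1 does not cover the program (IP) when $f_{\max}\ge2$. The proof of Lemma 3.2 bounds dual values along a shortest path, and this bound can fail when edges already chosen cannot be chosen again. Second, for general proper functions we do not know whether a constant guarantee can be extracted from non-adaptive answers in polynomial time.
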